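# Eigenvalue Gaps, Lateral Feedback, and the Worst-Case Learning Time of Hebbian PCA Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The Generalized Hebbian Algorithm (GHA) and the Stochastic Gradient Ascent (SGA) network differ only in a lateral coefficient α, equal to 1 and 2, respectively. The worst-case learning time of their averaged differential equation is determined, up to logarithmic factors, for every fixed α ≥ 1. Let the eigenvalues be at most 1 and the relevant gaps at least g. The number of neurons may grow, but the input dimension and the conditioning of the initial weights are polynomial in 1/g. The worst-case time is then of order $g^{-(2-\alpha/2)}$ for 1 ≤ α ≤ 2 and $g^{-1}$ for α ≥ 2. Thus the GHA can need time $g^{-3/2}$, and the SGA has the smallest coefficient that gives the best exponent. In the slow example the eigenvalues are equally spaced and each neuron starts close to its eigenvector. For Gaussian initial weights and specially chosen, widely spread eigenvalues, each α in [1, 2) is shown to be slower than the SGA, with high probability, by a factor of order at least p/log p, where p is the number of neurons.*

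**Keywords**—Principal components, Generalized Hebbian Algorithm, Stochastic gradient ascent, Learning time, Eigenvalue gap, Lower bound.

## 1. INTRODUCTION

The principal components of a zero-mean input $x\in\mathbb R^n$ can be learned by a layer of $p$ linear neurons with outputs $y_j=w_j^Tx$ and the rule

$$\Delta w_j=\gamma y_j\Big[x-y_jw_j-\alpha\sum_{i<j}y_iw_i\Big],\qquad j=1,\ldots,p. \tag{1}$$

The choice $\alpha=1$ is the GHA of Sanger (1989). The choice $\alpha=2$, which comes from expanding a Gram-Schmidt step, is the SGA (Oja & Karhunen, 1985; Oja, 1992).

Oja (1992, Section 4) argued that the SGA is preferable for the less dominant eigenvectors. His argument follows one neuron with very small weights after all earlier neurons have converged, and it applies to every $\alpha>1$. It leaves open how large the advantage can be when all neurons learn together, and whether the value 2 has any special role.

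Convergence and stability of these rules were studied in the papers above and by Hornik and Kuan (1992). Delmas and Alberge (1998) compared their fluctuations near the solution. Yan, Helmke, and Moore (1994) gave a global analysis of the symmetrical Subspace Network. Finite-time guarantees exist for a single neuron (Chou & Wang, 2020) and for algorithms that orthonormalize explicitly (Allen-Zhu & Li, 2017). For related hierarchical methods, Gemp, McWilliams, Vernade, and Graepel (2021) proved a bound that grows factorially with $p$, and Liao, Su, and Kyrillidis (2025) proved one in which every component adds a delay. None of these works gives a lower bound that separates the global learning times of the GHA and the SGA.

Such a separation is proved here for the averaged form of eqn (1). Section 2 defines the learning time. Section 3 gives an explicit example on which every $1\le\alpha<2$ loses a power of the eigenvalue gap. Section 4 shows that this power is the largest possible for polynomially conditioned initial weights. Section 5 treats Gaussian initial weights, and Section 6 lists what remains open.

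## 2. THE HIERARCHICAL NETWORK

### 2.1. The Differential Equation and Its Learning Time

Let $C=E\{xx^T\}$ have eigenvalues $1\ge\lambda_1\ge\cdots\ge\lambda_n\ge0$, and put $\lambda_{n+1}=0$. Its orthonormal eigenvectors $c_i$ are used as coordinate axes. For a square matrix $X$, let $X_+$ denote its strictly upper triangular part. Averaging eqn (1) gives, for $Z=(z_1\ldots z_p)$,

$$Z'=CZ-ZG,\qquad G=D+\alpha H_+,\qquad H=Z^TCZ,\qquad D=\operatorname{diag}H. \tag{2}$$

The first $j$ columns form a closed system for every $j$.

Two parameters describe a problem. The gap $g>0$ satisfies

$$\lambda_j-\lambda_{j+1}\ge g,\qquad j=1,\ldots,p, \tag{3}$$

so that $\lambda_p\ge g$ and $p\le1/g$. The conditioning $b\ge1$ of $Z_0=Z(0)$ satisfies

$$\|Z_0\|\le b,\qquad \|(Z_0^{[j]})^{-1}\|\le b,\qquad j=1,\ldots,p, \tag{4}$$

where $Z_0^{[j]}$ is the leading $j\times j$ block. Matrix norms are spectral norms. The symbols $O(\cdot)$, $\lesssim$, and $\asymp$ hide absolute constants.

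Independent $N(0,1/n)$ weights satisfy (4) with $b=n^4$, with probability $1-O(1/n)$. Indeed, the inverse blocks have at most $n^2$ rows in all, and the norm of each row is distributed as $\sqrt n/|N(0,1)|$.

Under (3) and (4), and for $\alpha\ge1$, the solution tends to a matrix $Z_\infty=(\pm c_1\ldots\pm c_p)$; this is also contained in Theorem 2. The *learning time* is

$$T_\alpha(\delta)=\inf\{T\ge0:\ \|Z(t)-Z_\infty\|\le\delta\text{ for all }t\ge T\},\qquad T_\alpha=T_\alpha(1/2). \tag{5}$$

The linearization at $Z_\infty$ has the decay rates $2\lambda_j$, $\lambda_j-\lambda_k$ for $k>j$, and $\lambda_j+(\alpha-1)\lambda_i$ for $i<j$. For $\alpha<1$ the last of these can be negative, so only $\alpha\ge1$ is considered. All rates are then at least $g$. The slowdown found below therefore does not show in these local rates.

### 2.2. An Energy Identity

Put $\beta=1-\alpha/2$ and $V=(v_1\ldots v_p)=C^{1/2}Z$. The matrix $A=G-\alpha H$ is lower triangular, and

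$$G+G^T=2\beta D+\alpha H,\qquad A+A^T=2\beta D-\alpha H. \tag{6}$$

**LEMMA 1.** *The solution of* (2) *exists for all $t\ge0$ and equals $e^{Ct}Z_0B(t)$, with $B$ upper triangular and invertible. For fixed $\xi\in\mathbb R^p$, put $\eta=B^{-1}\xi$ and $f=V\eta=C^{1/2}e^{Ct}Z_0\xi$. Then*

$$\eta'=G\eta=A\eta+\alpha V^Tf,\qquad (|\eta|^2)'=\alpha|f|^2+2\beta\sum_jH_{jj}\eta_j^2. \tag{7}$$

*If $1\le\alpha\le2$, then $\|Z(t)\|^2\le\max\{2,\|Z_0\|^2\}$.*

*Proof.* Given the earlier columns, $z_j=u/(1+2\int_0^tu^TCu)^{1/2}$, where $u$ solves the linear equation $u'=(I-\alpha\sum_{i<j}z_iz_i^T)Cu$. This gives existence. Define $B$ by $B'=-BG$, $B(0)=I$; then (7) follows from (6). For $\alpha\le2$, eqn (6) also shows that the largest eigenvalue $\sigma$ of $ZZ^T$, with unit eigenvector $x$, satisfies $\sigma'\le(2\sigma-\alpha\sigma^2)x^TCx$ almost everywhere. ∎

Factorizations of this kind are familiar from the QR flow (Deift, Nanda, & Tomei, 1983) and from its use for neural algorithms (Dehaene, 1995). They show that the spans of $z_1,\ldots,z_j$ do not depend on $\alpha$. The coefficient decides how well conditioned the weights remain within those spans. The last term of (7) changes sign at $\alpha=2$. For $\alpha<2$, it lets $\eta$ grow while $Z\eta$ hardly changes, and this drives $Z$ toward a singular matrix.

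## 3. A SLOW EXAMPLE FOR COEFFICIENTS BELOW 2

Let $n=p$ and

$$\lambda_j=\frac{p+1-j}{p},\qquad z_j(0)=\sqrt{1-\epsilon}\;c_j-\epsilon\sum_{i<j}z_i(0). \tag{8}$$

The gap is $g=1/p$.

**THEOREM 1.** *Let $1\le\alpha<2$, $\ell=6\beta^{-2}e^{2+2/\beta}$, and $\epsilon=4\beta\ell/p$. There is an absolute constant $\kappa>0$ such that, for all $p\ge p_0(\alpha)$, the solution of* (2) *and* (8) *satisfies*

$$|Z(\tau)^Tc_p|\le\exp(-\kappa p^{1-\alpha/2})\quad\text{at some time}\quad\tau\ge\kappa p^{2-\alpha/2}. \tag{9}$$

*In particular, $T_\alpha\ge\kappa g^{-(2-\alpha/2)}$.*

All three theorems are proved in the Appendix.

The initial weights in (8) are good ones. Let $U$ be the strictly upper triangular matrix of ones, so that $Z_0=\sqrt{1-\epsilon}\,(I+\epsilon U)^{-1}$. The symmetrical part of $I+\epsilon U$ is at least $1-\epsilon/2$, and hence $\|Z_0\|\le1$. Since $\epsilon p$ is constant, (4) holds with $b$ independent of $p$. The entries of $(I+\epsilon U)^{-1}$ above the diagonal are $-\epsilon(1-\epsilon)^{j-i-1}$, which gives

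$$|z_j(0)-c_j|\le2\sqrt\epsilon\to0\qquad(p\to\infty).$$

Thus every neuron starts almost at its target. Nevertheless, the GHA layer is practically blind to the input direction $c_p$ at a time of order at least $p^{3/2}$. From the same start the SGA has converged by time $O(p\log p)$, as Theorem 2 will show.

Orthonormal initialization does not remove the effect. Append $p$ inputs of zero variance, with initial weights $(I-Z_0^TZ_0)^{1/2}$. The enlarged matrix has orthonormal columns, while $H$ and the first $p$ rows evolve as before.

## 4. UPPER BOUNDS ON THE LEARNING TIME

The following bounds require neither triangular initial weights nor closeness to the solution.

**THEOREM 2.** *Assume* (3) *and* (4). *Let $0<\delta\le1/2$ and $L=\log(2nb/g)$.*

1. *If $\alpha\ge2$, then $T_\alpha(\delta)\lesssim g^{-1}\log(\alpha nb/\delta)$.*
2. *If $1<\alpha<2$, then $T_\alpha(\delta)\lesssim g^{-1}\big[\log(nb/\delta)+p\log\frac4{\alpha-1}\big]$.*
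3. *If $1\le\alpha<2$, then $T_\alpha(\delta)\lesssim L^8g^{-(2-\alpha/2)}+g^{-1}\log(1/\delta)$.*

No coefficient can improve on the order $1/g$. If $\lambda_1-\lambda_2=g$ and $z_1(0)=(c_1+c_2)/\sqrt2$, the angle between $z_1$ and $c_1$ has tangent $e^{-gt}$. Hence $T_\alpha\ge1/(2g)$ for every $\alpha$. Together with Theorems 1 and 2, this determines the exponent.

**COROLLARY.** *Fix $\alpha\ge1$ and $q\ge1$. As $g\to0$, the supremum of $T_\alpha$ over all problems satisfying* (3) *and* (4) *with $p\le n\le g^{-q}$ and $b\le g^{-q}$ is*

$$g^{-\max\{1,\;2-\alpha/2\}}, \tag{10}$$

*up to constants depending on $\alpha$ and $q$ and a power of $\log(1/g)$.*

The value 2 is therefore a threshold. Any reduction of it costs a power of the gap, and no increase gains one. Result 2 shows that, for $\alpha>1$, the loss requires many neurons.

## 5. RANDOM INITIAL WEIGHTS

The start (8) is chosen with knowledge of the eigenvectors. The same threshold also appears for a random start.

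**THEOREM 3.** *Let $1\le\alpha<2$ and $0<\vartheta<1$. There is $\kappa=\kappa(\alpha,\vartheta)>0$ with the following property. For every sufficiently large $p=n$ there is a nonrandom $C$ with $\lambda_1=1$, $\lambda_{j+1}\le\lambda_j/2$, and $g=\lambda_p>0$, such that independent $N(0,1/p)$ initial weights give*

$$T_\alpha\ge\kappa p/g\qquad\text{and}\qquad T_2\lesssim(\log p)/g \tag{11}$$

*with probability at least $1-\vartheta$.*

For $1<\alpha<2$, the order $p/g$ is the largest possible, by Result 2 of Theorem 2. The eigenvalues in Theorem 3 decrease very rapidly, and no bound on their ratios is claimed. The separation here is in the number of neurons, not in the exponent of $g$.

## 6. CONCLUSIONS

The advantage of the SGA suggested by Oja (1992) can be polynomially large. For polynomially conditioned problems, the worst-case learning times of the SGA and GHA equations are $g^{-1}$ and $g^{-3/2}$, up to logarithms. Intermediate coefficients give the exponents in between.

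These results concern the weights of the averaged equation and are not sample complexity bounds for eqn (1). The constants in Theorem 1 have not been optimized, and its proof requires a large $p$. It remains open whether the exponent (10) is attained from Gaussian initial weights.

## REFERENCES

Allen-Zhu, Z., & Li, Y. (2017). First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate. *Proceedings of FOCS 2017*.

Chou, C.-N., & Wang, M. B. (2020). ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. *Proceedings of COLT 2020*. arXiv:1911.02363.

Dehaene, J. (1995). *Continuous-time matrix algorithms, systolic algorithms and adaptive neural networks.* Ph.D. dissertation, Katholieke Universiteit Leuven.

Deift, P., Nanda, T., & Tomei, C. (1983). Ordinary differential equations and the symmetric eigenvalue problem. *SIAM Journal on Numerical Analysis*, **20**, 1–22.

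Delmas, J.-P., & Alberge, F. (1998). Asymptotic performance analysis of subspace adaptive algorithms introduced in the neural network literature. *IEEE Transactions on Signal Processing*, **46**, 170–182.

Gemp, I., McWilliams, B., Vernade, C., & Graepel, T. (2021). EigenGame: PCA as a Nash equilibrium. *Proceedings of ICLR 2021*. arXiv:2010.00554.

Hornik, K., & Kuan, C.-M. (1992). Convergence analysis of local feature extraction algorithms. *Neural Networks*, **5**, 229–240.

Kwapień, S., & Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, **34**, 43–68.

Liao, F., Su, W., & Kyrillidis, A. (2025). Provable model-parallel distributed principal component analysis with parallel deflation. arXiv:2502.17615.

Oja, E. (1992). Principal components, minor components, and linear neural networks. *Neural Networks*, **5**, 927–935.

Oja, E., & Karhunen, J. (1985). On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *Journal of Mathematical Analysis and Applications*, **106**, 69–84.

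Sanger, T. D. (1989). Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks*, **2**, 459–473.

Yan, W.-Y., Helmke, U., & Moore, J. B. (1994). Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks*, **5**, 674–683.

## APPENDIX: PROOFS OF THEOREMS

Auxiliary symbols are local to the proof of each theorem. Inequalities between symmetrical matrices refer to quadratic forms.

### Proof of Theorem 1

Put $a=\alpha/2$, so that $a\ge1/2$ and $a+\beta=1$. By Lemma 1, $Z(t)$ is upper triangular and $H_{jj}\le2$.

*Step 1: Scalar equations.* Let $\eta$ solve $\eta'=A\eta$, with all entries initially equal to $\epsilon/\sqrt{1-\epsilon}$. Define, with $h_0=0$,

$$h_j=\sum_{i\le j}\eta_iz_i,\qquad P_j=\frac\epsilon{1-\epsilon}+2\int_0^th_j^TCh_j,\qquad E_j=e^{2\lambda_jt}.$$

Apply Lemma 1 to $\xi=Z_0^{-1}c_j=(1-\epsilon)^{-1/2}(\epsilon,\ldots,\epsilon,1,0,\ldots,0)^T$. The corresponding $f$ is a multiple of $c_j$, hence orthogonal to $v_1,\ldots,v_{j-1}$. Since $A$ is lower triangular,

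$$B^{-1}\xi=(\eta_1,\ldots,\eta_{j-1},\sqrt{k_j},0,\ldots,0)^T,\qquad \sqrt{k_j}\,z_j=e^{\lambda_jt}c_j-h_{j-1}, \tag{A-1}$$

where $k_j'=2H_{jj}k_j$ and $k_j(0)=1/(1-\epsilon)$. It follows that $k_j=E_j+P_{j-1}$.

Fix $j$, and write $k=k_j$ and $\theta=\eta_j/\sqrt k$. We have $\eta_j'=(1-\alpha)H_{jj}\eta_j-\alpha z_j^TCh_{j-1}$ and $h_j=(1-\theta)h_{j-1}+\theta e^{\lambda_jt}c_j$. These give, respectively,

$$k\theta'=a(P_{j-1}'-\theta k'),\qquad P_j'=(1-2\theta)P_{j-1}'+\theta^2k'. \tag{A-2}$$

Combining the two equations yields

$$(k\theta^2)'+a(P_j-P_{j-1})'=\beta\theta^2k'. \tag{A-3}$$

Therefore $N_j=\sum_{i\le j}\eta_i^2+aP_j$ satisfies

$$N_j'=2\beta\sum_{i\le j}H_{ii}\eta_i^2, \tag{A-4}$$

and is nondecreasing in both $t$ and $j$. Put $N=N_{p-1}$.

*Step 2: A barrier.* Let $t_1=1/(8g)$, which exceeds $\ell$ for large $p$, and let $Y(t)=4g\max\{t,\ell\}$. On $[0,t_1]$ we have $\epsilon/\beta\le Y\le1/2$. It will be shown by induction that on this interval

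$$P_{j-1}/k_j\le Y,\qquad 0\le\eta_j/\sqrt{k_j}\le Y. \tag{A-5}$$

The first inequality holds for $j=1$, since $P_0/k_1\le\epsilon$. Assume it for $j$. Put $y=P_{j-1}/k$ and $\varphi=\theta-ay$. Initially $\theta=y=\epsilon$ and $\varphi=\beta\epsilon$. By (A-2),

$$k\varphi'=a(\beta y-\varphi)k',\qquad (k\varphi)'=\beta\theta k'.$$

Both $k$ and $Y$ are nondecreasing. The first equation thus gives $0\le\varphi\le\beta Y$, and so $0\le\theta\le Y$. Integrating (A-3) and using the second equation gives

$$a(P_j-P_{j-1})\le k(Y\varphi-\theta^2)+k(0)\,\epsilon(\epsilon-\beta Y)\le k(Y\varphi-\theta^2).$$

Hence

$$P_j/k\le(1-Y)y+\theta(Y-\theta)/a\le Y-Y^2/2\le Ye^{-Y/2}.$$

Now $k\le E_j/(1-Y)$ and $E_j=e^{2gt}E_{j+1}\le e^{Y/2}E_{j+1}$. Thus $P_j\le YE_{j+1}/(1-Y)$, which is the first inequality of (A-5) for $j+1$.

The consequences needed below are

$$H_{jj}\ge\lambda_jE_j/k_j\ge(1-Y)\lambda_j,\qquad\eta_j^2\le2Y^2E_j,\qquad P_{p-1}\le2YE_p\le3Y. \tag{A-6}$$

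*Step 3: Growth.* Let $\ell\le t\le t_1$, so that $Y=4gt$. For $\mu\ge0$, a geometric sum gives $\sum_{\lambda_j\le\mu}E_j\le e^{2\mu t}/(gt)$. By (A-6),

$$\sum_{j<p,\ \lambda_j>\mu}\eta_j^2\ge N-11Ye^{2\mu t}.$$

Put $X=\log(N/(11Y))$. When $X\ge1$, integration over $0\le\mu\le X/(2t)$ gives $\sum_{j<p}\lambda_j\eta_j^2\ge N(X-1)/(2t)$. Then (A-4) and (A-6) imply

$$X'\ge\frac{\beta(1-Y)(X-1)-1}{t}.$$

Since $Y\le1/2$, the function $W=X-1-2/\beta$ satisfies $W'\ge\beta(1/t-4g)W$ as long as it is positive. Also $N(\ell)\ge(p-1)\epsilon^2\ge8\beta^2g\ell^2$, and the choice of $\ell$ gives $W(\ell)\ge1$. Consequently,

$$d:=\log N(t_1)\ge W(t_1)\ge e^{-1/4}\Big(\frac p{8\ell}\Big)^\beta\gtrsim p^\beta, \tag{A-7}$$

because $\ell^\beta$ is bounded for $0<\beta\le1/2$.

*Step 4: The last neuron.* By (A-1), $N\le e^{2gt}|Z^{-1}c_p|^2$. The matrix $Z$ converges to an orthogonal matrix by Theorem 2, whose proof is independent of this one. For large $p$ we have $N(t_1)>e^{4gt_1}$. There is therefore a time $\tau>t_1$ with $N(\tau)=e^{4g\tau}=E_{p-1}(\tau)$. Monotonicity of $N$ gives $\tau\ge d/(4g)$.

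On $[\tau-1,\tau]$, eqn (A-1) gives, for $j<p$,

$$|Z^{-1}c_j|^2\le1+2N_{j-1}/E_j\le1+2N/E_{p-1}=O(1).$$

Hence $\sum_{j<p}\eta_j^2\lesssim p|h_{p-1}|^2\lesssim p^2P_{p-1}'$ on this interval. Moreover $N\ge e^{-2}N(\tau)$ there, since $N'\le2N$. Integrating over the interval gives $N(\tau)\lesssim p^2P_{p-1}(\tau)$. Only the last neuron has a component along $c_p$, so

$$|Z(\tau)^Tc_p|^2=E_p/k_p\lesssim p^2e^{-2g\tau}\le p^2e^{-d/2}.$$

With (A-7), this proves (9). ∎

### Proof of Theorem 2

Split $C=\operatorname{diag}(C_1,C_2)$ after coordinate $j$. By Lemma 1 and (4), the span of $v_1,\ldots,v_j$ is a graph over the first $j$ coordinates:

$$\{(x,\ e^{C_2t}M_je^{-C_1t}x):x\in\mathbb R^j\},\qquad\|M_j\|\le b^2. \tag{A-8}$$

*A reduction.* For $k\le p$, let $\xi_k=(Z_0^{[k]})^{-1}e_k$, padded with zeros. Then $Z_0\xi_k-c_k$ lies in the span of $c_{k+1},\ldots,c_n$ and has norm at most $b^2$.

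Write $B^{-1}\xi_k=(\eta,\omega,0)$ with $\eta\in\mathbb R^{k-1}$, and let $h=\sum_{i<k}\eta_iv_i$. Let $\tilde f$ be the projection of $f=C^{1/2}e^{Ct}Z_0\xi_k$ on the span of $v_1,\ldots,v_{k-1}$. In the equation $\eta'=A\eta+\alpha V^Tf$ for these $k-1$ entries, $f$ may be replaced by $\tilde f$. By (A-8) and $\lambda_k\ge g$,

$$|\tilde f|\le\sqrt{\lambda_k}\,b^4e^{(\lambda_k-g)t},\qquad\int_0^t|\tilde f|^2\le b^8e^{(2\lambda_k-g)t}. \tag{A-9}$$

Suppose that, for some $\Gamma\ge b^8$ and all $k$ and $t$,

$$|\eta|^2+\int_0^t|h|^2\le\Gamma e^{(2\lambda_k-g)t}. \tag{A-10}$$

The entry $\omega$ has constant sign, and $(\omega^2)'=2|f-h|^2$. Also $2\int_0^t|f|^2=e^{2\lambda_kt}(1+O(b^4e^{-gt}))$. The triangle inequality in $L^2$ gives $e^{-\lambda_kt}|\omega|=1+O(\sqrt\Gamma e^{-gt/2})$.

Thus the matrix with columns $e^{-\lambda_kt}B^{-1}\xi_k$ is within $O(\sqrt{p\Gamma}\,e^{-gt/2})$ of a fixed diagonal sign matrix. Multiplied on the left by $Z$, it is within $\sqrt p\,b^2e^{-gt}$ of $(c_1\ldots c_p)$. Hence $Z$ converges and

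$$T_\alpha(\delta)\lesssim g^{-1}\log(n\Gamma/\delta).$$

It remains to find $\Gamma$ in each case.

*Result 1.* For $\alpha\ge2$, eqn (6) gives

$$(|\eta|^2)'\le-\alpha|h|^2+2\alpha|h||\tilde f|\le-|h|^2+2\alpha|\tilde f|^2.$$

Thus $\Gamma=3\alpha b^8$ suffices.

*Result 2.* Put $r_j=\tilde f-\sum_{i<j}\eta_iv_i$. Then $\eta_j'=(1-\alpha)|v_j|^2\eta_j+\alpha v_j^Tr_j$, and so

$$(\eta_j^2)'+(\alpha-1)|\eta_jv_j|^2\le4|r_j|^2/(\alpha-1).$$

It follows that $I_j=b^2+\int_0^t|r_j|^2$ satisfies $I_{j+1}\le10I_j/(\alpha-1)^2$, and that $\eta_j^2\le4I_j/(\alpha-1)$. Since $h=\tilde f-r_k$, one may take $\Gamma=b^8(4/(\alpha-1))^{O(p)}$.

*Result 3.* From here on $1\le\alpha<2$, and $L$ is enlarged, if necessary, to exceed a large absolute constant. Let $\Phi(t,u)$ be the transition matrix of $\eta'=A\eta$. It suffices to prove

$$\|\Phi(t,u)\|\le\exp\big(O(L^8g^{-\beta})+gt/4\big),\qquad0\le u\le t. \tag{A-11}$$

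Indeed, variation of constants, (A-9), and $\|V\|^2\le2b^2$ then give (A-10) with $\log\Gamma=O(L^8g^{-\beta})$.

Write $V=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Let $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$. Two lemmas are needed.

**LEMMA A1.** *For $t>0$, $\|CQ-Q\Lambda\|\le4L/t$. If $s<p$ and a unit vector $x$ is orthogonal to $v_1,\ldots,v_s$, then $x^TCx\le\lambda_{s+1}+4L/t$.*

*Proof.* A unit vector in the space (A-8) has $|x_i|\le b^2e^{-(\lambda_j-\lambda_i)t}$ for $i>j$. A unit vector orthogonal to that space has $|x_i|\le b^2e^{-(\lambda_i-\lambda_{j+1})t}$ for $i\le j$. Hence $|Q_{ij}|\le b^2e^{-|\lambda_i-\lambda_j|t}$.

Put $w=2L/t$. Let $\chi$ be the triangular wave of period $4w$ with $\chi(u)=u$ on $[-w,w]$. The absolute values of its Fourier coefficients sum to $w$. Each Fourier mode multiplies $Q$ on both sides by diagonal unitary matrices, so the matrix $(\chi(\lambda_i-\lambda_j)Q_{ij})$ has norm at most $w$. It differs from $CQ-Q\Lambda$ by at most $2b^2we^{-2L}\le w/n$ in each entry. This proves the first claim.

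For the second, separate the indices with $\lambda_i>\lambda_{s+1}+w$. This gives $x^TCx\le\lambda_{s+1}+w+nb^4we^{-4L}\le\lambda_{s+1}+2w$. ∎

We use the triangular truncation bound of Kwapień and Pełczyński (1970): $\|X_+\|\lesssim\log(2p)\|X\|$ for every $p\times p$ matrix $X$. Put $E=Q^TCQ-\Lambda$ and $F=\operatorname{diag}E+2E_+$. Then $\|E\|\le4L/t$ and $\|F\|\lesssim L^2/t$.

Since $V'=CV-VG$ and $Q^TQ'$ is skew-symmetrical, $R'=(\Lambda+F)R-RG$. Therefore $X=\Lambda^{1/2}R^{-1}$ satisfies

$$X'=\Lambda^{1/2}A\Lambda^{-1/2}X-X(\Lambda+F)+\alpha\Lambda^{1/2}R^T. \tag{A-12}$$

Its diagonal entries obey $x_k'=(H_{kk}-\lambda_k-E_{kk})x_k$. Also $x_kRe_k/\sqrt{\lambda_k}=e_k-X^{-1}X_+e_k$, where the two terms on the right are orthogonal. Hence

$$(x_k^2)'=2\lambda_k\big(1+|X^{-1}X_+e_k|^2\big)-2(\lambda_k+E_{kk})x_k^2. \tag{A-13}$$

Now define

$$r=1+1/L,\qquad t_m=L^8r^m,\qquad\mu(t)=(t/L^8)^{-(1-\beta r^4)},\qquad\mu_m=\mu(t_m).$$

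Let $s_m$ be the number of indices $j\le p$ with $\lambda_j>\mu_m$. Let $M$ be the least integer with $t_M\ge L^8/g$. Then

$$M=O(L^2),\qquad t_M=e^{O(L)},\qquad g/2\le\mu_M\lesssim g^{1-\beta}.$$

For $m\ge-1$ we also have $\mu_m/r\le\mu_{m+1}\le\mu_m$ and $\mu_{m+1}t_m\ge L^8/2$.

**LEMMA A2.** *For $-1\le m\le M$ and all $t\ge t_m$, the leading $s_m\times s_m$ block of $(X-I)\Lambda$ has norm at most $L^5/t$.*

*Proof.* The statement is empty for $m\le0$. The proof is by induction, with constants independent of $m$.

*Step 1: Consequences of the statement for $m$.* Put $s=s_m$ and $S=\sum_{j\le s}v_jv_j^T$, and denote leading blocks by the subscript $s$. For $t\ge t_m$ we have $\|X_s-I\|\le1/4$, and

$$R_sR_s^T=X_s^{-1}\Lambda_sX_s^{-T}\ge\Lambda_s-3L^5/t.$$

By Lemma A1, the form $C-\alpha S$ is at most $O(L^5/t)$ on the span of $v_1,\ldots,v_s$. If $s<p$, the same lemma bounds it on the whole space by $\nu=\mu_m+O(L^5/t_m)$.

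For $j>s$ it follows that $H_{jj}'\le2(\nu-H_{jj})H_{jj}$. Similarly, by (6), $\sigma=\|(v_{s+1}\ldots v_p)\|^2$ satisfies $\sigma'\le(2\nu-\sigma)\sigma$. Thus $H_{jj}\le\nu+1/(t-t_m)$ and $\sigma\le2\nu+1/(t-t_m)$. In particular,

$$H_{jj}\le r\mu_m\quad(j>s),\qquad\sigma\le3\mu_m,\qquad t\ge t_{m+1}. \tag{A-14}$$

For any solution of $\eta'=A\eta$, let $h=\sum_{j\le s}\eta_jv_j$, and let $\zeta$ consist of the remaining entries of $\eta$. Then $|h|^2\asymp\sum_{j\le s}\lambda_j\eta_j^2$ and $h'=(C-\alpha S)h$. Using (6) and completing a square in the equation for $\zeta$, we obtain

$$(|h|^2)'\le O(L^5/t)|h|^2\quad(t\ge t_m),\qquad(|\zeta|^2)'\le2\beta r\mu_m|\zeta|^2+2|h|^2\quad(t\ge t_{m+1}). \tag{A-15}$$

*Step 2: A coarse bound.* Assume the lemma up to an index $m$ with $0\le m\le M$. On $[0,t_0]$ use (6), together with $H_{jj}\le\min\{2b^2,1+1/t\}$ and $\mu(t)\ge1$. On each interval $[t_{i+1},t_{i+2}]$ use (A-15) with index $i$, noting that $r\mu_i\le r^3\mu(t)$ there. The growth of $h$ and the changes of norm cost a factor $e^{O(L^4)}$ per interval. There are $O(L^2)$ intervals, so

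$$\|\Phi(t,u)\|\le\exp\Big(O(L^6)+\beta r^3\int_u^t\mu\Big),\qquad0\le u\le t\le t_m. \tag{A-16}$$

Now let $m<M$. Restrict all matrices to the first $s_{m+1}$ neurons, and write $\bar\mu=\mu_{m+1}$, so that $\Lambda\ge\bar\mu$. The function

$$u\mapsto\beta r^3\int_u^{t_m}\mu-\bar\mu(t_m-u)$$

is convex. It vanishes at $t_m$, and at $0$ it equals $(\mu_m/r-\bar\mu)t_m\le0$. Hence $\|\Phi(t_m,u)\|\le e^{O(L^6)+\bar\mu(t_m-u)}$.

For any $\xi$ in Lemma 1, eqns (A-8) and (4) give

$$|f(u)|\le2b^2e^{-\bar\mu(t_m-u)}|f(t_m)|,\qquad|\xi|\le bg^{-1/2}|f(0)|.$$

Variation of constants in (7) then yields $|\eta(t_m)|\le e^{O(L^6)}|f(t_m)|$. Since $|f|=|R\eta|$, this means

$$\|X(t_m)\|\le e^{O(L^6)}. \tag{A-17}$$

*Step 3: A fine bound.* Apply Step 1 with index $m-1$. The eigenvalues belonging to $\zeta$ lie in $(\bar\mu,r^2\bar\mu]$, so $|\Lambda^{1/2}\eta|^2\asymp|h|^2+\bar\mu|\zeta|^2$. Put $\hat\Phi=\Lambda^{1/2}\Phi\Lambda^{-1/2}$. As $\beta\le1/2$, eqns (A-14) and (A-15) give

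$$\|\hat\Phi(t,u)\|\lesssim e^{0.6\bar\mu(t-u)},\qquad\|X(t)^{-1}\|=\|V\Lambda^{-1/2}\|\lesssim1,\qquad t\ge u\ge t_m.$$

Both $\hat\Phi$ and the last term of (A-12) are lower triangular. Therefore

$$X_+(t)=\Big[\hat\Phi(t,t_m)X(t_m)e^{-\Lambda(t-t_m)}-\int_{t_m}^t\hat\Phi(t,u)X(u)F(u)e^{-\Lambda(t-u)}du\Big]_+. \tag{A-18}$$

Let $\psi(t)=1+L\|X(t_m)\|e^{-\bar\mu(t-t_m)/5}$. It satisfies $\psi(u)\le e^{\bar\mu(t-u)/5}\psi(t)$ for $u\le t$. Let $\rho$ be the maximum of $\|X\|/\psi$ on any bounded interval starting at $t_m$.

The truncation bound and (A-18) give $\|X_+\|\lesssim(1+\rho L^{-5})\psi$ on that interval. Since $|E_{kk}|\le\lambda_k/2$, eqn (A-13) gives the same bound for each $x_k$. Thus $\rho\lesssim1+\rho L^{-5}$, and so $\|X\|\lesssim\psi$ for all $t\ge t_m$.

Multiply (A-18) on the right by $\Lambda$, and use $1/u\le e^{0.1\bar\mu(t-u)}/t$. This gives

$$\|X_+\Lambda\|\lesssim\psi-1+\frac{L^3\psi}{t}\int_0^\infty\max_k\lambda_ke^{-\lambda_kv/10}dv\lesssim\psi-1+\frac{L^4\psi}t,$$

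because the integrand is $O(\min\{1,1/v\}e^{-\bar\mu v/20})$.

For $t\ge t_*=(t_m+t_{m+1})/2$ we have $t-t_m\ge t/(3L)$. Together with (A-17), $\bar\mu t\ge L^8/2$, and $\bar\mu\ge g/2$, this implies $\psi-1\le1/t$. Hence $\|X_+\Lambda\|\lesssim L^4/t$ and $x_k\lesssim1$. In particular $|X_+e_k|\lesssim L^4/(\lambda_kt)\le1$, so (A-13) becomes

$$(x_k^2-1)'=-2\lambda_k(x_k^2-1)+O(L^4/t).$$

Integration from $t_*$ gives $\lambda_k|x_k-1|\lesssim L^4/t$ for $t\ge t_{m+1}$. Thus $\|(X-I)\Lambda\|=O(L^4/t)\le L^5/t$, which completes the induction. ∎

It remains to deduce (A-11). For $u\le t\le t_M$, eqn (A-16) gives

$$\log\|\Phi(t,u)\|\le O(L^6)+\mu_Mt_M=O(L^8g^{-\beta}).$$

For $t_M\le u\le t$, take a solution of $\eta'=A\eta$ with $|\eta(u)|=1$. By (A-15), its first $s_M$ entries have norm at most $e^{O(L)}t^{O(L^5)}$ on $[u,t]$. By (3), only $p-s_M\le\mu_M/g=O(g^{-\beta})$ entries remain. Since $A_{jj}\le0$ and $\|H\|\le2b^2$, including each further entry multiplies the bound by at most $6b^2t$.

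Thus $\|\Phi(t,u)\|\le(e^Lt)^J$ with $J=O(L^5+g^{-\beta})$. Finally, $t^J\le(4J/g)^Je^{gt/4}$. Composing the bounds for the two time ranges proves (A-11), and hence Result 3. ∎

### Proof of Theorem 3

The bound on $T_2$ follows from Theorem 2, because (4) holds with $b=p^4$ with probability $1-O(1/p)$.

*Step 1: Notation.* Let $B_s$ be the matrix of Lemma 1 for the covariance $\operatorname{diag}(\lambda_1,\ldots,\lambda_s,0,\ldots,0)$, with $B_0=I$. It depends only on the first $s$ rows of $Z_0$. By (7), $K_s(t,\xi)=|B_s(t)^{-1}\xi|^2$ is nondecreasing in $t$.

Let $\xi_k$ be a unit vector supported on the first $k$ coordinates and annihilated by the first $k-1$ rows of $Z_0$. It is almost surely unique up to sign. For times $0=t_0<t_1<\cdots<t_{p-1}$, to be chosen, put

$$X_k=K_{k-1}(t_{k-1},\xi_k)\ge1,\qquad\Delta_s(\xi)=K_s(t_s,\xi)-K_s(t_{s-1},\xi).$$

Let $J_s(\xi)$ be the sum of squares of the first $s$ entries of $B_{s-1}(t_{s-1})^{-1}\xi$. Both $\Delta_s$ and $J_s$ are nonnegative quadratic forms, and $J_s(\xi_s)=X_s$.

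Condition on the first $s$ rows. For $k>s$, Gaussian rotation invariance makes $\pm\xi_k$ uniform on the unit sphere of a $(k-s)$-dimensional space containing $\xi_{s+1}$. Retain only the largest eigenvalue of $\Delta_s$ on that space. Treat $J_s$ in the same way, conditioning on $s-1$ rows. This gives

$$\Delta_s(\xi_k)\ge\frac{\rho_{sk}}{k-s}\Delta_s(\xi_{s+1}),\qquad J_s(\xi_{s+1})\ge\rho_sX_s. \tag{A-19}$$

Here $\rho_{sk}/(k-s)$ and $\rho_s$ are distributed as squared coordinates of uniform unit vectors in dimensions $k-s$ and $2$. Writing such vectors as normalized Gaussians shows that $E|\log(\rho_s\rho_{sk})|\le K_*$ for an absolute constant $K_*$. No independence will be needed.

*Step 2: Choice of the spectrum.* Starting with $\lambda_1=1$, choose $t_1,\lambda_2,t_2,\ldots,t_{p-1},\lambda_p$ in this order, with $\lambda_{s+1}\le\lambda_s/2$ and $\lambda_pt_{p-1}\le1$. The choices can be made so that, outside an event of probability $\vartheta/3$,

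$$|K_{s'}(t,\xi)-K_s(t,\xi)|\le\frac1{4p}\qquad(1\le s<s'\le p,\ t\le t_s,\ |\xi|=1), \tag{A-20}$$

$$\Delta_s(\xi_{s+1})\ge\frac\beta4J_s(\xi_{s+1})\qquad(1\le s<p). \tag{A-21}$$

For (A-20), it suffices by continuous dependence on $C$ to take $\lambda_{s+1}$ small after $t_s$ has been fixed.

For (A-21), consider system $s$ and $\eta=B_s^{-1}\xi_{s+1}$, for which $V\eta=0$. The first $s$ neurons converge by Theorem 2. Since $\alpha\ge1$, it follows that

$$(|v_{s+1}|^2)'\le2\big(o(1)-|v_{s+1}|^2\big)|v_{s+1}|^2,$$

and so $v_{s+1}\to0$. The relation $V\eta=0$ now forces $\eta_{s+1}^2/|\eta|^2\to1$. By (7), $|\eta|$ is nondecreasing and $(|\eta|^2)'\ge\beta(\eta_{s+1}^2)'$. Hence

$$\liminf_{t_s\to\infty}\Delta_s(\xi_{s+1})\ge\beta\sum_{i\le s}\eta_i(t_{s-1})^2.$$

The sum equals $J_s(\xi_{s+1})$ for $s=1$, and tends to it as $\lambda_s\to0$ for $s>1$. This quantity is almost surely positive by (A-19). Taking first $\lambda_s$ small (if $s>1$) and then $t_s$ large therefore gives (A-21) with any prescribed probability below one.

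*Step 3: Accumulation.* Telescoping over the time intervals and using (A-20) gives $X_k\ge\sum_{s<k}\Delta_s(\xi_k)$. Thus, for any integer $m<k$,

$$X_k\ge\frac\beta4\sum_{i=1}^m\frac{\rho_{k-i}\,\rho_{k-i,k}}iX_{k-i}.$$

Let $S_m=\sum_{i\le m}1/i$ and $w_i=1/(iS_m)$. Concavity of the logarithm gives

$$\log X_k\ge\log(\beta S_m/4)-\zeta_k+\sum_{i=1}^mw_i\log X_{k-i},$$

where $\zeta_k=\sum_iw_i|\log(\rho_{k-i}\rho_{k-i,k})|$ has mean at most $K_*$. The harmonic series diverges, so $m=m(\alpha,\vartheta)$ can be fixed with $\log(\beta S_m/4)\ge1+3K_*/\vartheta$.

Let $u_k$ be the probability that a walk from $p$, taking downward steps of size $i$ with probability $w_i$, visits $k$. Iterating the last inequality and using $X_k\ge1$ for $k\le m$ gives

$$\log X_p\ge\sum_{k=m+1}^pu_k\big[\log(\beta S_m/4)-\zeta_k\big],\qquad\sum_{k=m+1}^pu_k\ge\frac{p-m}m.$$

By Markov's inequality, $\log X_p\ge p/m-1$ outside a further event of probability $\vartheta/3$.

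Finally, in the full system take $t=p/(4mg)$, which exceeds $t_{p-1}$ for large $p$, and let $\eta=B_p(t)^{-1}\xi_p$. Then $|\eta|^2\ge X_p/2$ by (A-20) and monotonicity, whereas

$$|Z(t)\eta|=e^{gt}|Z_0\xi_p|\le p^4e^{p/(4m)}.$$

The smallest singular value of $Z(t)$ is therefore $O(p^4e^{-p/(4m)})$, which is less than $1/2$ for large $p$. Hence $T_\alpha\ge p/(4mg)$. The excluded events have total probability at most $2\vartheta/3+O(1/p)\le\vartheta$. ∎
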